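# Instability of the penalized Fischer-Burmeister Newton method at the unique solution of a linear second-order cone program

Claude

*Autonomous unpublished manuscript*

**Abstract** We construct a linear program over seven three-dimensional second-order cones that is primal and dual strictly feasible and has a unique primal-dual solution, which is not strictly complementary. We apply the undamped Newton method to its penalized Fischer-Burmeister (FB) reformulation, with any parameter $\rho\in[1/4,1]$, where $\rho=1$ gives the FB function. If the method starts at distance $\epsilon$ from the solution, then for almost every direction its first four steps are well defined, and their errors have the exact orders $\epsilon,\ \epsilon,\ 1,\ 1/\epsilon$ as $\epsilon\downarrow0$. For $0<\rho<1/4$ the first three estimates persist, and the fourth holds after rescaling the data. Thus strict feasibility and uniqueness do not keep the iterates near the solution, even for a set of starting points of positive density. We make no claim about later iterates.

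**Keywords** Second-order cone program · Penalized Fischer-Burmeister function · Nonsmooth Newton method · Strict complementarity · Singular solution

## 1 Introduction

Let $\mathcal K$ be a Cartesian product of second-order cones $\mathcal K^{n_i}$, and let $A$ have full row rank. The linear second-order cone program (SOCP)
$$\min\ \langle c,x\rangle\quad\text{s.t.}\quad Ax=b,\quad x\in\mathcal K\tag{1}$$
has the optimality conditions
$$F(\zeta)\in\mathcal K,\qquad G(\zeta)\in\mathcal K,\qquad\langle F(\zeta),G(\zeta)\rangle=0.\tag{2}$$
Here $F(\zeta)=\bar x+P\zeta$ and $G(\zeta)=c-(I-P)\zeta$, where $A\bar x=b$ and $P$ is the orthogonal projector onto $\ker A$. Pan, Chen, Kum and Lim [13] extended the penalized FB function of [4] to these cones:
$$\phi_\rho(x,y)=\rho\left[x+y-(x^2+y^2)^{1/2}\right]+(1-\rho)\,x_+\circ y_+.\tag{3}$$
With $\Phi_\rho=(\phi_\rho(F_i,G_i))_i$, they studied the nonsmooth Newton method [14, 15]
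$$\zeta^{k+1}=\zeta^k-W_k^{-1}\Phi_\rho(\zeta^k),\qquad W_k\in\partial_B\Phi_\rho(\zeta^k).\tag{4}$$

Two features of $\phi_\rho$ are emphasized in [13]. Strictly feasible monotone problems give bounded level sets of $\|\Phi_\rho\|$, and fast local convergence does not require strict complementarity. The second feature rests on nonsingularity conditions, as do the related results for the natural residual [10] and the FB function [12]. Feng, Ding and Li [5] weaken such conditions for semidefinite programs by adding a correction step to the method.

Some convergence usually survives at singular solutions. Under suitable second-order conditions, Newton's method converges linearly from a large starlike set of starting points [7, 9], and this theory extends to complementarity reformulations [6, 11]. Linear convergence is also observed for semidefinite programs in [3]. The experiments of [13] on linear SOCPs show a residual ratio near $1/4$ in Table 2, but repeated jumps by about two orders of magnitude in Table 3. This raises the question whether (4) has at least a weak local guarantee on strictly feasible linear SOCPs with a unique solution.

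We show that it does not. For the SOCP of Sect. 2, every $\rho\in[1/4,1]$ and almost every direction $h$, the start $\zeta^0=\zeta^*+\epsilon h$ gives
$$\|\zeta^1-\zeta^*\|\asymp\|\zeta^2-\zeta^*\|\asymp\epsilon,\qquad\|\zeta^3-\zeta^*\|\asymp1,\qquad\|\zeta^4-\zeta^*\|\asymp\epsilon^{-1}.$$
The closer the method starts, the farther it lands. The range of $\rho$ includes the value $0.9$ used in [13], although we do not claim that this mechanism causes the jumps reported there.

The closest earlier work we know is that of Griewank and Osborne [8], who showed that Newton's method can diverge near irregular singular roots of general smooth systems. Cycles of semismooth Newton methods on positive definite problems are also known [2], but they stay away from the solution. Our example comes from a convex program and fails in almost every direction, arbitrarily close to its only solution. It uses a chain of squarings, a device familiar from error bounds for conic systems [16].

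Throughout, $[a,b,c]$ denotes the symmetric matrix with rows $(a,b)$ and $(b,c)$. We write $f\asymp g$ if $f/g$ stays between two positive constants. In a relation among the unknowns of a Newton step, $O(a)y$ means the unknown $y$ times a coefficient of size $O(a)$, and $O(a)$ alone is a constant term. Such relations are exact affine identities, and the same convention applies to $o(\cdot)$.

## 2 Preliminaries

We identify $x\in\mathbb R^3$ with $X=[x_1+x_2,\,x_3,\,x_1-x_2]$. Then $\mathcal K^3$ is the positive semidefinite cone, $X\circ Y=(XY+YX)/2$ and $\langle x,y\rangle=\frac12\operatorname{tr}XY$. Put $\kappa=(1-\rho)/\rho$ and $\phi=\phi_\rho/\rho$. This function commutes with orthogonal changes of basis, and it is semismooth by [13, Proposition 2.1] and [17].

Call a pair $(x,y)$ *smooth* if all its spectral values are nonzero. Let $\mathcal V(x,y)$ be the set of limits of derivatives of $\phi$ at smooth pairs tending to $(x,y)$.

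**Lemma 2.1** *For $W\in\partial_B\Phi_\rho(\zeta)$ and any $d$, there are $V_i\in\mathcal V(F_i(\zeta),G_i(\zeta))$ with $(Wd)_i=\rho V_i(F_i'd,G_i'd)$.*

*Proof* If $\Phi_\rho$ is differentiable at $\zeta$, then $(\Phi_\rho'(\zeta)d)_i/\rho$ is a directional derivative of $\phi$. Approach the base point through smooth pairs, asymptotically along this direction. Semismoothness gives the claim for $W=\Phi_\rho'(\zeta)$. The general case follows because $\mathcal V$ is locally bounded and has a closed graph. □

It therefore suffices to study the linear systems formed by the *block equations*
$$\phi(X_i,Y_i)+V_i(X_i'-X_i,\,Y_i'-Y_i)=0,\qquad V_i\in\mathcal V(X_i,Y_i),\tag{5}$$
where primes now mark the next iterate. If all these systems are nonsingular, then so is every $W$, and the step (4) solves one of them.

Our SOCP minimizes $\frac12(p_5+p_7)$ subject to the positive semidefiniteness of
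$$\begin{gathered}X_1=[1,w,p_1],\quad X_2=[1,z,p_2],\quad X_3=[1,p,p_3],\quad X_4=[1,p_3,p_4],\\X_5=[1,p_4,p_5],\quad X_6=[1+w,u,p_6],\quad X_7=[1,p_6,p_7],\end{gathered}\tag{6}$$
where $p:=p_1+p_2$. Eliminating the $p_i$ leaves half of $(w^2+z^2)^8+u^4/(1+w)^2$. The dual slacks are
$$\begin{gathered}Y_1=[\omega_1,-\tfrac12\omega_6,\lambda_1],\quad Y_2=[\omega_2,0,\lambda_1],\quad Y_3=[\omega_3,-\tfrac12\lambda_1,\lambda_3],\quad Y_4=[\omega_4,-\tfrac12\lambda_3,\lambda_4],\\Y_5=[\omega_5,-\tfrac12\lambda_4,1],\quad Y_6=[\omega_6,0,\lambda_6],\quad Y_7=[\omega_7,-\tfrac12\lambda_6,1].\end{gathered}\tag{7}$$
Indeed, $\sum\operatorname{tr}X_iY_i=p_5+p_7+\sum\omega_i$ identically, and the two affine sets have dimensions $10$ and $11$. The $21$ parameters are affine coordinates for $\zeta$. Let $\zeta^*$ be the point where they all vanish.

**Proposition 2.1** *The SOCP (6) and its dual are strictly feasible, and $\zeta^*$ is the only solution of (2).*

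*Proof* Strictly feasible points are $w=z=u=0$, $(p_i)=(1,1,5,26,677,1,2)$ and $\omega_i=\lambda_i=2$. At a solution, the trace identity forces $p_5=p_7=\omega_i=0$. Positive semidefiniteness then forces all other parameters to vanish. □

Every $X_i^*$ equals $[1,0,0]$, so $\zeta^*$ is nondegenerate in the sense of [13]: no block has both vectors zero. Strict complementarity holds only in blocks 5 and 7.

We also need the derivative $H$ of $Y\mapsto Y_+$. It is $I$ or $0$ when $Y$ is definite. If $Y$ has eigenvalues $\nu_+>0>\nu_-$ with unit eigenvectors $\xi,\eta$, then
$$H(Z)=(\xi^TZ\xi)\,\xi\xi^T+\vartheta\,(\xi^TZ\eta)(\xi\eta^T+\eta\xi^T),\qquad\vartheta=\frac{\nu_+}{\nu_+-\nu_-}.\tag{8}$$
At singular $Y$, the letter $H$ denotes a limit of such maps. In all cases $H$ is self-adjoint and $0\preceq H\preceq I$.

## 3 The Newton equation of one block

Let $X$ have eigenvalues $\sigma>s$, with $\sigma$ in a compact subset of $(0,\infty)$. Let $(1,t)$ be an eigenvector for $\sigma$, so that $t=X_{12}/(\sigma-X_{22})$. In the eigenbasis, $X=[\sigma,0,s]$ and $X'=[\sigma+\alpha,\tau,s']$. If $\Delta=X'-X$ in the original basis, then
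$$\begin{aligned}\alpha&=(1+t^2)\Delta_{11}+2t\tau-t^2(s'-s),&\Delta_{12}&=\tau+t(\Delta_{11}-s'+s),\\\Delta_{22}&=(1-t^2)(s'-s)+2t\tau+t^2\Delta_{11},&\det X'&=(\sigma+\alpha)s'-\tau^2.\end{aligned}\tag{9}$$

With $Y=[\omega,v,\lambda]$ in the eigenbasis, put
$$\delta=|s|+\|Y\|,\qquad r=(s^2+v^2+\lambda^2)^{1/2},\qquad q=r-s,\qquad(\bar s,\bar v,\bar\lambda)=(s,v,\lambda)/r.$$
When $r=0$, the last vector is a limit of such unit vectors. Finally, let $N=Y_+$ and $J=H(Y')$.

**Lemma 3.1** *For small $\delta$, equation (5) reads as follows in the eigenbasis, with $Y'=[\omega',v',\lambda']$:*
$$\omega'+\frac{\omega^2+v^2}{2\sigma}+\kappa(\sigma J_{11}+N_{11}\alpha+N_{12}\tau)=\mathcal R,\tag{10}$$
$$v'+\frac{q\tau+v(\omega+\lambda)}\sigma+\frac\kappa2\big(\sigma J_{12}+\tau\operatorname{tr}N+N_{12}(\alpha-s_+)\big)=\mathcal R,\tag{11}$$
$$(1-\bar s)s'+(1-\bar\lambda)\lambda'-\bar vv'+\Big(\frac{\bar v(\omega+\lambda)}\sigma+\kappa N_{12}\Big)\tau-\kappa s_+N_{22}=\mathcal R.\tag{12}$$
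*Each $\mathcal R$ has the form $O(\delta)(s',Y')+O(\delta^2)(\alpha,\tau)+O(\delta^3)$. In (10), the terms $(\omega^2+v^2)/(2\sigma)$ and $\mathcal R$ are also bounded by a constant times*
$$(|\omega|+|v|+|N_{12}|)\big(\delta+\delta|\alpha|+\delta|\tau|+|s'|+\|Y'\|\big).\tag{13}$$

*Proof* The constants will be uniform, so we may assume that the pair is smooth. The entries of $C=(X^2+Y^2)^{1/2}$ satisfy
$$C_{11}^2+C_{12}^2=\sigma^2+\omega^2+v^2,\qquad C_{12}(C_{11}+C_{22})=v(\omega+\lambda),\qquad C_{12}^2+C_{22}^2=r^2.$$
Hence
$$C_{12}=\frac{v(\omega+\lambda)}\sigma(1+O(\delta)),\qquad C_{11}=\sigma+\frac{\omega^2+v^2}{2\sigma}(1+O(\delta)),\qquad C_{22}=r(1+O(\delta^2)).$$
By homogeneity, the FB part of (5) is $X'+Y'-\Gamma$, where $C\circ\Gamma=X\circ X'+Y\circ Y'$. Entrywise,
$$\begin{aligned}C_{11}\Gamma_{11}+C_{12}\Gamma_{12}&=\sigma(\sigma+\alpha)+\omega\omega'+vv',\\C_{22}\Gamma_{22}+C_{12}\Gamma_{12}&=ss'+\lambda\lambda'+vv',\\(C_{11}+C_{22})\Gamma_{12}+C_{12}(\Gamma_{11}+\Gamma_{22})&=(\sigma+s)\tau+(\omega+\lambda)v'+v(\omega'+\lambda').\end{aligned}$$
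Since $C_{12}/C_{22}=O(\delta)$, elimination gives $\Gamma_{12}=\tau-(q\tau+v(\omega+\lambda))/\sigma+\mathcal R$. The first two equations then give the FB terms of (10) and (12), with the bound (13).

The penalty contributes $\kappa$ times
$$[\sigma,0,s_+]\circ J+\Big[\alpha,\ \frac{\sigma-s_+}{\sigma-s}\tau,\ \chi(s'-s)\Big]\circ N,$$
where $\chi$ is the indicator of $s>0$. Its entries are the remaining terms. □

The next three lemmas specialize (5) to the three kinds of blocks in (6). From now on, $\omega,v,\lambda$ and their primed versions are entries in the original basis. The first lemma applies to blocks 1, 3 and 4.

**Lemma 3.2** *Let $X_{11}=X_{11}'=1$, $t\to0$, $\mu\to0$ and $\delta=O(\mu)$. Use the unknowns $\omega',v',\lambda',s',\mu\Delta_{12}$.*

(a) *Up to $o(1)$ in the coefficients and $o(\mu^2)$ in the constant terms, the block equations are (10)–(12) with $\sigma=1$, $\alpha=0$, $\tau=\Delta_{12}$ and $\mathcal R=0$.*

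(b) *The first two of these model equations are equivalent to*
$$v'=\beta\lambda'-k\Delta_{12}+O(\mu^2),\qquad\omega'=O(1)\lambda'+O(\mu)\Delta_{12}+O(\mu^2),\tag{14}$$
*where $\beta=O(1)$, $\beta\bar v\le0$, $k=O(\mu)$, and $k$ is at least a positive constant times $q$.*

(c) *If $q\asymp\mu$, the exact block equations are equivalent to relations*
$$v'=O(1)\lambda'-k\Delta_{12}+O(\mu^2),\qquad\omega',s'=O(1)\lambda'+O(\mu)\Delta_{12}+O(\mu^2),\qquad k\asymp\mu.\tag{15}$$

*Proof* Part (a) follows from (9), since the change of basis is $I+O(t)$.

For (b), write $J_{11}=a_1\omega'+a_2v'+a_3\lambda'$ and $J_{12}=b_1\omega'+b_2v'+b_3\lambda'$. By Cramer's rule,
$$\begin{aligned}D&=1+\kappa a_1+\tfrac\kappa2b_2+\tfrac{\kappa^2}2(a_1b_2-a_2b_1),\\D\beta&=-\tfrac\kappa2\big(b_3+\kappa(a_1b_3-a_3b_1)\big),\\Dk&=(1+\kappa a_1)q+\tfrac\kappa2\operatorname{tr}N+\tfrac{\kappa^2}2(a_1\operatorname{tr}N-b_1N_{12}).\end{aligned}$$
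If $Y$ is definite, then $D\ge1$, $\beta=0$ and $Dk\ge q$. If $Y$ is indefinite, let $\xi=(x,y)$ in (8), working in the eigenbasis of $X$. Then $\bar v$ has the sign of $xy$, $a_1,b_2\ge0$, and
$$\begin{gathered}a_1b_2-a_2b_1=\vartheta x^4,\qquad b_3=xy\big((1-\vartheta)y^2+\vartheta x^2\big),\qquad a_1b_3-a_3b_1=\vartheta x^3y,\\a_1\operatorname{tr}N-b_1N_{12}=\nu_+\big(x^6+\vartheta x^2y^2(2+x^2-y^2)\big).\end{gathered}$$
Thus $D\ge1$, $\beta\bar v\le0$ and $Dk\ge q$. These inequalities pass to limits, and $D$ is bounded.

In (c) we have $1-\bar s=q/r\asymp1$, so the third equation determines $s'$. □

The second lemma applies to blocks 2 and 6, whose dual slacks are diagonal.

**Lemma 3.3** *Let $Y=[\omega,0,\lambda]\ne0$ and $Y'=[\omega',0,\lambda']$. Suppose that $\mu\le\epsilon\to0$, $t=O(\epsilon)$, $\delta=O(\mu)$ and $q\asymp\mu$. Then $J=[\chi_1\omega',0,\chi_2\lambda']$ with $\chi_1,\chi_2\in\{0,1\}$, and $\chi_2=1$ if $\lambda>0$. The block equations are equivalent to*
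$$(1+\kappa\sigma\chi_1)\omega'=O(\mu+\epsilon^2)\lambda'-(\kappa\omega_++o(\mu))\Delta_{11}-\frac{\omega^2}{2\sigma}+o(\mu^2),\tag{16}$$
$$K\tau=-(t+O(\mu+\epsilon^3))\lambda'+O(\epsilon\mu)\Delta_{11}+O(\epsilon\mu^2),\tag{17}$$
$$s'=-(R+o(1))\lambda'+O(\epsilon\mu)\Delta_{11}+\frac{\kappa s_+\lambda_+}{1-\bar s}+o(\mu^2),\tag{18}$$
*where*
$$K=\frac{2q/\sigma+\kappa(\omega_++\lambda_+)}{2+\kappa\sigma\chi_2}\asymp\mu,\qquad0\le R=\frac{1-\bar\lambda}{1-\bar s}=O(1).$$

*Proof* The form of $J$ follows from (8). In the eigenbasis of $X$, a diagonal matrix $[a,0,b]$ becomes
$$(1+t^2)^{-1}\,[\,a+t^2b,\ t(b-a),\ b+t^2a\,].$$
Apply this to $Y,Y',N,J$ in (10)–(12), and substitute $\alpha$ from (9). In the unknowns $(\omega',\mu\tau,s')$, the diagonal coefficients are $\asymp1$ and the others are $O(\epsilon)$. The coefficient of $s'$ in the first two equations is $O(\mu)$. Solving gives (16)–(18). □

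The third lemma applies to blocks 5 and 7.

**Lemma 3.4** *Let $X=[1,a,m]$ and $Y=[\omega,-\lambda/2,1]$, with $X',Y'$ of the same form. If $e:=|a|+|m|+|\omega|+|\lambda|\to0$, the block equations are equivalent to*
$$(m',\ \omega',\ \lambda'-2a')=O(e)a'+Q(a,m,\omega,\lambda)+O(e^3).\tag{19}$$
*Here $Q$ is one of four fixed homogeneous quadratic maps. When $\det X\det Y\neq0$, the signs of the two determinants select it.*

*Proof* Near the solution pair, $X_+$ is either $X$ or its rank-one part belonging to the larger eigenvalue, and likewise for $Y_+$. So $\phi$ consists of four smooth pieces. Each vanishes at the solution pair, where its derivative is
$$\big[(1+\kappa\chi)\omega,\ \tfrac12(1+\kappa)(a-\lambda/2),\ (1+\kappa\chi')m\big],\qquad\chi,\chi'\in\{0,1\}.$$
Taylor's formula gives (19). □

## 4 Four Newton steps

Fix $\rho$ and $h$, and let $\zeta^0=\zeta^*+\epsilon h$. Hats denote the coordinates of $h$, and $\hat Y_i=Y_i(\zeta^0)/\epsilon$ for $i\ne5,7$. We work along an arbitrary sequence $\epsilon\to0$, with arbitrary choices of the $V_i$. The resulting bounds are therefore uniform in these choices for all small $\epsilon$. Subscripts on $s,t,q,\delta,\tau,e$ indicate the block, and $\Delta w=w'-w$, and so on.

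We first reduce the Newton system to one scalar equation.

**Lemma 4.1** *Suppose that $p\to0$, $\mu\to0$, $q_3\asymp\mu$, and $\delta_3,\delta_4,p_3,e_5=O(\mu)$. Then the equations of blocks 3–5 determine their other nine unknowns as affine functions of $\Delta p$. The quantities $s_3',s_4',Y_3',Y_4',p_4',p_5',\omega_5'$ are $O(\mu)\Delta p+O(\mu^2)$, and*
$$\Delta p_3=O(|p|+\mu)\Delta p-s_3+o(\mu),\qquad\lambda_1'=k_3\Delta p+g,\qquad k_3\asymp\mu,\quad g=O(\mu^2).\tag{20}$$
*Suppose also that $\mu^{-1}(p_3,p_4,p_5,\omega_5,s_3,s_4,Y_3,Y_4)$ converges, and that the limits of $Y_3/\mu$ and $Y_4/\mu$ have nonzero second rows. Then the limit points of $(k_3/\mu,g/\mu^2)$ lie in a finite set determined by that limit. This set is a single point if those two limit matrices are nonsingular and the limit of $p_5\omega_5/\mu^2$ is nonzero.*

*Proof* Since $t_4=O(\mu)$, equations (9) and (19) give
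$$\lambda_4'=(2+o(1))s_4'+O(\mu)\Delta p_3+O(\mu^2).$$
Insert this and (14) in the third equation of block 4. The coefficient of $\lambda_4'$ is, up to $o(1)$,
$$\tfrac12(1-\bar s)+1-\bar\lambda-\beta\bar v\ \ge\ \tfrac12(3-\sqrt5).$$
So $s_4',Y_4',p_4',p_5',\omega_5'$ are all $O(\mu)\Delta p_3+O(\mu^2)$, and this includes $\lambda_3'$. For block 3, (9) gives $\Delta p_3=(1+t_3^2)(s_3'-s_3)+2t_3\Delta p$. Together with (15), this yields (20).

The limiting coefficients depend only on the limiting data, on the limits of the two maps $H$, and on the choice of $Q$. Near a nonzero matrix, $H$ has at most two limits, and near a nonsingular one it has exactly one. This proves the last assertions. □

For $\mu\in\{\epsilon,\epsilon^2,\epsilon^4\}$, consider the condition
$$w,z=O(\epsilon),\qquad\delta_1,\dots,\delta_4,\ p_3,\ e_5=O(\mu),\qquad|\lambda_1|\asymp\mu.\tag{H$_\mu$}$$

**Lemma 4.2** *Regard the off-diagonal entry $v_1'$ of $Y_1'$ as an independent unknown. Under* (H$_\mu$), *the equations of blocks 1–5 determine their other fifteen unknowns as affine functions of $\Delta w$, and*
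$$\Delta p=(2t_1+O(\mu+\epsilon^3))\Delta w-s_1-s_2+o(\mu),\qquad v_1'=-k\Delta w+O(\mu^2),\quad k\asymp\mu.\tag{21}$$

*Proof* The condition on $\lambda_1$ gives $q_1,q_2,q_3\asymp\mu$. By (9), (15), (17) and (18),
$$\Delta p=(2t_1+O(\mu))\Delta w+O(1+\epsilon^2/\mu)\lambda_1'-s_1-s_2+o(\mu).$$
After substituting (20), the coefficient of $\Delta p$ on the right is $O(\mu+\epsilon^2)$. This gives the first relation, and hence $\lambda_1'=o(\mu)\Delta w+O(\mu^2)$. Now apply (15) to block 1. □

**Lemma 4.3** *Let $\mu\in\{\epsilon,\epsilon^2\}$, and let $1+w$ stay in a compact subset of $(0,\infty)$. Suppose that $u=O(\epsilon)$, $\delta_6,e_7=O(\mu)$, $q_6\asymp\mu$ and $Y_6\ne0$. Then the equations of blocks 6 and 7 determine their other six unknowns as affine functions of $\Delta w$. The quantities $\lambda_6',s_6',p_6',p_7',\omega_7'$ are $O(\epsilon^2)+O(\epsilon^2)\Delta w$, and $\tau_6=O(\epsilon^3/\mu)+O(\epsilon)\Delta w$. Moreover,*
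$$\omega_6'=-f_0-f_1\Delta w,\qquad f_0=O(\mu^2),\qquad-o(\mu)\le f_1=O(\mu).$$

*Proof* We omit the subscript 6 on the quantities of Sect. 3. By (9),
$$p_6'=(1-t^2)s'+2t\tau+t^2(\sigma+\Delta w)+o(\epsilon^2).\tag{22}$$
Combining this with (17)–(19) gives
$$\Big(\frac12+R+\frac{2t^2}K+o(1)\Big)\lambda_6'=\sigma t^2+\frac{\kappa s_+(\lambda_6)_+}{1-\bar s}+\frac{Q_3}2+o(\epsilon^2)+O(\epsilon^2)\Delta w,\tag{23}$$
where $Q_3=O(\mu^2)$ is the third component of $Q$ for block 7. All assertions now follow from (16)–(19). □

The only remaining equation is $2v_1'+\omega_6'=0$. When Lemmas 4.2 and 4.3 apply, with $\mu$ as in the former, it reads
$$(2k+f_1)\Delta w=-f_0+O(\mu^2).\tag{24}$$
The Newton system is then nonsingular whenever $2k+f_1\ne0$.

**Proposition 4.1** *For almost every $h$, the first Newton system is nonsingular. At $\zeta^1$, the ratios $w/\epsilon$, $z/\epsilon$, $u/\epsilon$ have nonzero limits, and all other coordinates divided by $\epsilon^2$ converge. If $\Lambda_i$ is the limit of $\lambda_i(\zeta^1)/\epsilon^2$, then $\Lambda_1\ne0$, $(\Lambda_3,\Lambda_4)\ne0$ and $\Lambda_6\ne0$.*

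*Proof* Assume that $\hat u\hat z\hat p_5\hat\omega_5\hat p_7\hat\omega_7\ne0$ and $\det\hat Y_i\ne0$ for $i=1,2,3,4,6$. All three lemmas apply with $\mu=\epsilon$, and $s_i/\epsilon\to\hat p_i$ for these $i$. Equation (24) gives $\Delta w=O(\epsilon)$. Hence $\Delta z,\Delta u=O(\epsilon^2)$, and the other new coordinates are $O(\epsilon^2)$. The scaled coefficients converge, and so do the scaled solutions.

Four further null sets must be removed.

- The limit of $\Delta w/\epsilon$ does not involve $\hat w$. So $w'/\epsilon\to0$ for only one value of $\hat w$.
- By (20) and (21), $\Lambda_1=-\hat k_3\hat p+\hat g$, where $\hat k_3>0$ and $\hat g$ do not involve $\hat p_1,\hat p_2$. So $\Lambda_1=0$ for only one value of $\hat p$.
- For block 4, (14) gives $-\Lambda_3/2=\hat\beta\Lambda_4+\hat k\hat p_3+\hat g_4$, where $\hat k>0$, $\hat\beta$ and $\hat g_4$ do not involve $\hat p_3$. So $\Lambda_3=\Lambda_4=0$ for at most one value of $\hat p_3$.
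- By (23), $\Lambda_6$ is an affine function of $\hat u^2$ with positive slope. So it vanishes for at most two values of $\hat u$.

Fubini's theorem completes the proof. □

**Proposition 4.2** *For almost every $h$, the second Newton system is nonsingular. At $\zeta^2$, condition* (H$_{\epsilon^4}$) *holds, and*
$$|w|,|z|,|u|\asymp\epsilon,\qquad\lambda_6\asymp\epsilon^2,\qquad-s_6\asymp\epsilon^2,\qquad\omega_6=O(\epsilon^4),\qquad e_7=O(\epsilon^2).$$

*Proof* By Proposition 4.1, the three lemmas apply at $\zeta^1$ with $\mu=\epsilon^2$. Equation (24) gives $\Delta w=O(\epsilon^2)$. For $i\le4$ we obtain $\tau_i=O(\epsilon^2)$ and $s_i',Y_i'=O(\epsilon^4)$, so $\det X_i'=O(\epsilon^4)$ by (9). Hence $p_1',p_2'=O(\epsilon^2)$ and $p_3'=O(\epsilon^4)$. The new $e_5$ and $\omega_6'$ are also $O(\epsilon^4)$.

By (23), $\lambda_6'=(1+o(1))\,t_6^2/(\frac12+R+2t_6^2/K)\asymp\epsilon^2$. By (17), $-\tau_6/t_6$ is bounded away from zero and is at most $\frac12+o(1)$. Thus $|u'|\asymp\epsilon$. Since $s_6'\le o(\epsilon^2)$, (9) gives $-\det X_6'\asymp\epsilon^2$.

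It remains to prove $|\lambda_1'|\asymp\epsilon^4$. Let $S_i=\lim s_i(\zeta^1)/\epsilon^2$ for $i=1,2$. By (20) and (21), every limit point of $\lambda_1'/\epsilon^4$ has the form $g_*-k_*(S_1+S_2)$, where $k_*>0$ and $(k_*,g_*)$ lies in the finite set of Lemma 4.1.

Let $y=\hat p_2$ vary, with $\hat p$ and all coordinates other than $\hat p_1,\hat p_2$ fixed. In the first step, blocks 3–5 see $\hat p_1,\hat p_2$ only through $\hat p$. Therefore $\Lambda_1$ and this finite set do not depend on $y$. Put
$$\varrho_1=\big((\hat p-y)^2+\hat\lambda_1^2+\hat\omega_6^2/4\big)^{1/2},\qquad\varrho_2=(y^2+\hat\lambda_1^2)^{1/2}.$$
Consider an interval that avoids $0$ and $\hat p$. There, Lemma 3.2(a) and (24) show that $S_1$ is a rational function of $y$ and $\varrho_1$. By (9), (17) and (18),
$$S_2=\frac{\kappa\varrho_2\,y_+(\hat\lambda_1)_+-(\varrho_2-\hat\lambda_1)\Lambda_1}{\varrho_2-y}=B_0(y)+B_1(y)\varrho_2,$$
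where $B_0,B_1$ are polynomials and $B_1(0)=\Lambda_1/\hat\lambda_1\ne0$.

If $S_1+S_2$ were constant on this interval, then $\varrho_2$ would belong to the field $\mathbb R(y,\varrho_1)$. This is impossible, because $\varrho_1^2$ and $\varrho_2^2$ are distinct monic irreducible quadratics. The analytic function $S_1+S_2$ therefore takes each value $g_*/k_*$ at only countably many points. The exceptional directions form a semialgebraic set, which is null by Fubini's theorem. □

After two steps, the coefficient $k$ that restrains $w$ has fallen to the order $\epsilon^4$. The term $u^4/(1+w)^2$ still pulls on $w$ with a force of that same order, as we show next.

**Proposition 4.3** *For almost every $h$, the third Newton system is nonsingular, and every limit point of $w(\zeta^3)$ lies in $(-1,0)$. At $\zeta^3$ we also have*
$$\begin{gathered}p_1,p_2,u=O(\epsilon),\qquad Y_1=O(\epsilon^4),\qquad|z|\asymp\epsilon,\qquad\delta_2\asymp q_2\asymp\epsilon^4,\qquad Y_2\ne0,\\\delta_3\asymp q_3\asymp\epsilon^2,\qquad\delta_4,p_3,e_5,\delta_6,e_7=O(\epsilon^2),\qquad q_6\asymp\epsilon^2,\qquad Y_6\ne0.\end{gathered}$$

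*Proof* Lemma 4.2 applies at $\zeta^2$ with $\mu=\epsilon^4$, and Lemma 4.3 with $\mu=\epsilon^2$. Pass to a subsequence on which $\chi_1$ is constant for block 6 and
$$u/\epsilon\to U\ne0,\quad\lambda_6/\epsilon^2\to\ell>0,\quad q_6/\epsilon^2\to q_0>\ell,\quad\omega_6/\epsilon^4\to\omega_0,\quad R\to R_0.$$
Let $\Lambda,S,T,\Omega$ be the limits of $\lambda_6'/\epsilon^2$, $s_6'/\epsilon^2$, $\tau_6/\epsilon$, $\omega_6'/\epsilon^4$, viewed as affine functions of $\Delta w$. Equation (11) divided by $\epsilon^3$, together with (18), (19) and (22), gives
$$U\Lambda+q_0T+\tfrac\kappa2(U\Lambda+\ell T+U\ell\Delta w)=0,\qquad S=-R_0\Lambda,\qquad\tfrac12\Lambda=S+2UT+U^2(1+\Delta w).\tag{25}$$
The coefficients coming from (13) are now $o(\epsilon^4)$. Thus (10) divided by $\epsilon^4$ gives
$$(1+\kappa\chi_1)\Omega+\kappa(\omega_0)_+\Delta w+U^2\Lambda+\kappa U(U\Lambda+\ell T+U\ell\Delta w)=0.\tag{26}$$

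Put
$$K_0=\frac{2q_0+\kappa\ell}{2+\kappa}\le q_0,\qquad j=\frac{\kappa\ell}{2+\kappa},\qquad\Lambda_0=\frac{U^2}{\frac12+R_0+2U^2/K_0}<\frac{K_0}2.$$
The solution of (25) is $T=-U(\Lambda+j\Delta w)/K_0$ and $\Lambda=\Lambda_0(1+\Delta w-2j\Delta w/K_0)$. By the first equation of (25), the last two terms of (26) sum to $-U^2\Lambda-2q_0UT$. With $a_0=(2q_0/K_0-1)\Lambda_0\in(0,q_0)$, it follows that
$$-(1+\kappa\chi_1)\Omega=\kappa(\omega_0)_+\Delta w+U^2\Big(a_0(1+\Delta w)+\frac{2j}{K_0}(q_0-a_0)\Delta w\Big).$$
Hence $f_0\asymp\epsilon^4$ and $(1-o(1))f_0\le f_1=O(\epsilon^4)$. Since $k\asymp\epsilon^4$, equation (24) is nonsingular, and every limit point $\bar w$ of $\Delta w$ lies in $(-1,0)$.

Now (21) gives $|\Delta p|\asymp\epsilon$, and (20) gives $|\lambda_1'|\asymp\epsilon^5$. By (17), $|\tau_2|\asymp\epsilon^2$. Since $s_2',s_3',Y_2',Y_3'=O(\epsilon^5)$, equation (9) yields $-\det X_2'\asymp\epsilon^4$ and $-\det X_3'\asymp\epsilon^2$. The bounds for blocks 1, 4 and 5 follow from (15) and Lemma 4.1.

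For block 6, we have $|\omega_6'|=2|v_1'|\asymp\epsilon^4$, so $Y_6'\ne0$. If $\Lambda\ne0$ at $\Delta w=\bar w$, then the new $q_6$ is $\asymp\epsilon^2$. If $\Lambda=0$ there, then (25) gives $S=0$ and $T\ne0$. In that case $-\det X_6'\asymp\epsilon^2$, and the same conclusion holds. □

The constraint $p_1\ge w^2$ is now violated by an amount of order one. The fourth step raises $p_1$ and partly compensates by lowering $p_2$. It does so along a tangent of the parabola $p_2=z^2$, whose slope is only of order $\epsilon$.

**Proposition 4.4** *Let $\kappa\le3$. For almost every $h$, the fourth Newton system is nonsingular, $|z(\zeta^4)|\asymp\epsilon^{-1}$, and all other coordinates of $\zeta^4$ are bounded.*

*Proof* Pass to a subsequence with $w\to\bar w\in(-1,0)$. Lemma 4.1 applies at $\zeta^3$ with $\mu=\epsilon^2$, and gives $\lambda_1'=k_3\Delta p+O(\epsilon^4)$ with $k_3\asymp\epsilon^2$. Lemma 3.3 applies to block 2 with $\mu=\epsilon^4$, and gives
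$$\Delta p_2=-m_2\lambda_1'+o(1),\qquad m_2=(2+o(1))\,t_2^2/K\asymp\epsilon^{-2}.$$
Therefore
$$\lambda_1'=k'\Delta p_1+o(\epsilon^2),\qquad k'=\frac{k_3}{1+k_3m_2}\asymp\epsilon^2.\tag{27}$$
Lemma 4.3 gives $\omega_6'=o(1)+o(1)\Delta w$.

What remains are the three equations of block 1, in the unknowns $\Delta w,\Delta p_1,\omega_1'$. Along a further subsequence, they converge to the block equations at $X=[1,\bar w,0]$, $Y=0$, with $Y'=\omega_1'E$ and $E=[1,0,0]$. Let $\sigma>0>s$ be the eigenvalues of this $X$, and let $\xi=(1,t)/\sqrt{1+t^2}$ be the eigenvector for $\sigma$. In the eigenbasis, the limit equations are
$$\omega_1'\,\xi^T\big(E+\kappa\sigma H(E)\big)\xi=0,\qquad\frac{-2s}{\sigma-s}\tau+O(1)\omega_1'=0,\qquad2s'+O(1)\omega_1'=0.$$

Since $\|H-I/2\|\le1/2$, we have $\xi^TH(E)\xi\ge(\xi^TE\xi-1)/2$. The coefficient in the first equation is thus at least $(1-\kappa\sigma t^2/2)/(1+t^2)$. From $\sigma^2-\sigma=\bar w^2<1$ and $t=\bar w/\sigma$, we get $\sigma t^2=\sigma-1<0.62$. So the coefficient is positive for $\kappa\le3$.

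It follows that $\omega_1'=\tau=s'=0$ in the limit. Together with $X_{11}'=1$, this determines the unique solution $X'=[1,t,t^2]$. The Newton system is therefore nonsingular, and $\Delta p_1\to t^2>0$. By (27), $\lambda_1'\asymp\epsilon^2$. By (17),
$$|\tau_2|\asymp\epsilon\cdot\epsilon^2/\epsilon^4=\epsilon^{-1},$$
and (9) gives the same order for $z'$. The relations above bound all other coordinates. □

**Theorem 4.1** *Consider the SOCP (6), and let $\rho\in(0,1]$. For almost every $h\in\mathbb R^{21}$, the following holds for all sufficiently small $\epsilon>0$ and all choices of $W_k$ in (4), starting from $\zeta^0=\zeta^*+\epsilon h$. The constants depend only on $h$ and $\rho$.*

(a) *The matrices $W_0,W_1,W_2$ are nonsingular. For $k=1,2$, we have $\|\zeta^k-\zeta^*\|\asymp\epsilon$ and $\|\Phi_\rho(\zeta^k)\|=O(\epsilon^2)$. Moreover, $\|\zeta^3-\zeta^*\|\asymp\|\Phi_\rho(\zeta^3)\|\asymp1$.*

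(b) *If $\rho\ge1/4$, then $W_3$ is nonsingular, $\|\zeta^4-\zeta^*\|\asymp\epsilon^{-1}$, and $\|\Phi_\rho(\zeta^4)\|$ is at least a positive constant times $\epsilon^{-1}$.*

*For $\rho<1/4$, both parts hold for the SOCP obtained by multiplying $b$ and $c$ by $3\rho/(1-\rho)$, with constants that may differ.*

*Proof* Nonsingularity and the error estimates follow from Lemma 2.1 and Propositions 4.1–4.4. At $\zeta^1$ and $\zeta^2$, each block is within $O(\epsilon^2)$ of a complementary pair, which bounds the residual. For the lower bounds, we use $\|\phi_\rho(x,y)\|\ge\rho\|x_-\|$ from [13, Lemma 2.2], where $x_-$ is the projection of $x$ onto the negative cone. The matrix $X_1(\zeta^3)$ has a negative eigenvalue of order $1$, and $X_2(\zeta^4)$ has one of order $\epsilon^{-1}$.

Finally, multiplying $b$ and $c$ by $\gamma>0$ is equivalent to rescaling the iterates and replacing $\kappa$ by $\gamma\kappa$. The stated factor gives $\gamma\kappa=3$. □

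## 5 Consequences for local convergence

Let $B_\epsilon$ be the ball of radius $\epsilon$ about $\zeta^*$.

**Corollary 5.1** *For the SOCP (6), the following hold as $\epsilon\downarrow0$.*

(a) *Let $\rho\in(0,1]$ and $\eta(\epsilon)\to0$. The fraction of $B_\epsilon$ from which (4) can produce $\|\zeta^3-\zeta^*\|\le\eta(\epsilon)$ tends to $0$.*

(b) *Let $\rho\in[1/4,1]$ and $M>0$. The fraction of $B_\epsilon$ from which four steps are always well defined and always give $\|\zeta^4-\zeta^*\|>M$ tends to $1$.*

*Proof* These sets are semialgebraic, hence measurable. Rescale to the unit ball, and apply Theorem 4.1 with dominated convergence. □

Part (a) rules out every local theorem that bounds the iterates in terms of the initial error on a starlike set of positive density. Part (b) shows that the iterates can leave any bounded set, although the example satisfies the hypothesis for bounded level sets in [13, Proposition 5.2(a)].

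The failure of strict complementarity is essential. The next statement is in substance the known link between uniqueness and constraint nondegeneracy (see [1]), and we include its short proof.

**Proposition 5.1** *Let $\rho\in(0,1)$. If (2) has a unique solution $\zeta^*$, and it is strictly complementary, then (4) converges locally quadratically.*

*Proof* Let $Wd=0$ with $W\in\partial_B\Phi_\rho(\zeta^*)$. Put $d^x=Pd$ and $d^y=-(I-P)d$. By Lemma 2.1 and [13, Proposition 3.2], each block is of one of three kinds:

- $x_i^*$ is interior and $d_i^y=0$;
- $y_i^*$ is interior and $d_i^x=0$;
- $d_i^x\perp y_i^*$ and $d_i^y\perp x_i^*$, and in a suitable orthonormal basis of $\{x_i^*,y_i^*\}^\perp$, each coordinate of $d_i^y$ is a negative multiple of the corresponding coordinate of $d_i^x$.

Since $\langle d^x,d^y\rangle=0$, all coordinates in the third item vanish. So $\zeta^*+td$ solves (2) for small $t$, and uniqueness gives $d=0$. Strong semismoothness and [14] complete the proof. □

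For linear programs, a unique primal-dual solution is automatically strictly complementary. Uniqueness therefore guarantees local quadratic convergence in the polyhedral case, while over $\mathcal K^3$ it is compatible with Theorem 4.1.

## 6 Conclusions

Without strict complementarity, the local theory of the penalized FB Newton method cannot be extended to all strictly feasible linear SOCPs with a unique solution. This remains true if one gives up the convergence rate and asks only for stability on a set of starting points of positive density. Bounded level sets do not help, because the undamped method need not stay in them.

Our analysis stops at the fourth iterate and does not cover line searches. We leave open whether there is such an SOCP on which the method fails to converge from almost every starting point.
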